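\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\p}{\partial}
\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large May--Wigner transition to extensive chaos\\ in slowly varying Gaussian landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

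\begin{document}
\maketitle

\begin{abstract}
\noindent
We study gradient descent in $n$ dimensions on a harmonic well of stiffness $\mu$ plus a homogeneous and isotropic Gaussian landscape that changes in time. The time-correlations have finite range $\theta$. They are smooth and monotone, and their Fourier transform is bounded below by a power. When the landscape is frozen there is no chaos, but the mean number of equilibria becomes exponentially large below a critical stiffness $\sigma$. We prove that $\sigma$ is also the sharp threshold for chaos under slow variation. For $\theta$ large and then $n$ large, the largest Lyapunov exponent is negative if $\mu>\sigma$, while a positive fraction of all exponents are positive if $0<\mu<\sigma$. These are almost sure statements about infinite-time exponents at finite $n$. The proof reduces the tangent dynamics to a semicircular process, and it makes no assumption of stationarity or uniqueness for the mean-field dynamics.
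\end{abstract}

\section{Introduction}

When is a large system of randomly coupled differential equations stable? May~\cite{May} answered this for the linear system
\begin{equation}
\frac{d\vec r(t)}{dt}=-\mu\vec r(t)+\mathbf M\,\vec r(t),
\end{equation}
with $\mathbf M$ a large random matrix. Stability is lost abruptly when the spectrum of $\mathbf M$ reaches the relaxation rate $\mu$. This is the May--Wigner transition.

A linear equation only describes the neighbourhood of one equilibrium. Fyodorov and Khoruzhenko~\cite{FK} therefore replaced $\mathbf M\vec r$ by a homogeneous and isotropic Gaussian vector field. Extending Fyodorov's work on gradient fields~\cite{F04}, they found a critical value of $\mu$ below which the mean number of equilibria grows exponentially with the dimension; see~\cite{BFK} for finer counts. Such counts do not say what trajectories do.

Ipsen~\cite{Ipsen} took up the dynamical question for the non-autonomous system
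\begin{equation}\label{general}
\frac{d\vec x(t)}{dt}=-\mu\vec x(t)+\vec f(\vec x(t);t).
\end{equation}
If $\vec f$ is white-in-time, the law of the Jacobian does not depend on the trajectory, and the Lyapunov exponents are explicit~\cite{LeJan,IS,Ipsen}. Section~5 of~\cite{Ipsen} introduces fields with genuine time-correlations and explains why this description then fails: the trajectory remembers the field, and so biases the Jacobians that it meets. The slow regime, which borders on the model of~\cite{FK}, was left open.

Time-correlated disorder has mainly been studied with dynamical mean-field theory. Ferraro et al.~\cite{Ferraro} derived the stability boundary of a linear system with independent coloured couplings. Pham and Gupta~\cite{PG} extended the Lyapunov calculation of~\cite{SCS} to non-linear networks with such couplings. Both find that time-dependence is stabilising. These calculations take $n\to\infty$ first and use the independence of reciprocal couplings, which removes the memory term from the mean-field equations. Gradient systems have this term, and they are glassy~\cite{CLD}. Physicists have long studied them under slow changes of the couplings~\cite{Horner} or under weak non-conservative forces~\cite{CKLP}. Rigorous derivations of mean-field equations for glasses, such as~\cite{BDG}, concern bounded times.

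This paper treats~\eqref{general} for gradient fields with a long but finite correlation time, under the conditions on the covariance given in Section~\ref{sec:model}. One might expect the trajectory to follow a local minimum, so that perturbations die out. We prove that they do die out above the threshold of~\cite{F04,FK}. Below it, the system has of order $n$ positive Lyapunov exponents however slowly the landscape changes, provided that $n$ is large enough. Thus the counting threshold is a dynamical one, and time-dependence creates chaos in a system that has none when frozen. We know of no earlier proof of chaos in this setting.

The mechanism has two parts. First, homogeneity forces the integrated mean response to equal $1/\mu$, whereas a frozen stable Hessian can supply at most $1/\sigma$. For $\mu<\sigma$, the remainder must arrive after long delays. Second, over a long delay the evolution matrix is close to having low rank, so its root-mean-square size far exceeds its mean. The main work is to multiply these gains without knowing when, or on which time-scales, they occur.

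The sections are arranged as follows:\\
--- Section~\ref{sec:model}: the model and the main theorem.\\
--- Section~\ref{sec:free}: a description of the tangent dynamics by a semicircular process.\\
--- Section~\ref{sec:stretch}: the deterministic estimate responsible for chaos.\\
--- Section~\ref{sec:transition}: the proof of the main theorem.\\
--- Section~\ref{sec:conclusion}: conclusions and open problems.\\
--- Appendix~\ref{app}: the proof of the reduction stated in Section~\ref{sec:free}.

\begin{notation}
Vectors and matrices are written in boldface. We write $\norm{\cdot}$ for Euclidean and operator norms, and $\tr$ for the trace divided by the dimension. A kernel is \emph{positive} if it is positive semi-definite, and \emph{non-negative} if its values are. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $\mu$ and on the functions $\Gamma,g$ below. A constant $c_\theta$ may also depend on $\theta$.
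\end{notation}

\section{A model for slowly varying complex systems}
\label{sec:model}

Let $\mu,\theta>0$ and consider
\begin{equation}\label{model}
\frac{d\vec x(t)}{dt}=-\mu\vec x(t)-\nabla V(\vec x(t);t),
\end{equation}
with any deterministic initial point in $\R^n$. The landscape $V$ is a centred Gaussian field with
\begin{equation}
\E[V(\vec x;t)V(\vec y;s)]=n\,\Gamma\Big(\frac{\norm{\vec x-\vec y}^2}{2n}\Big)\,g\Big(\frac{t-s}{\theta}\Big).
\end{equation}
We make two assumptions throughout.
\begin{itemize}
\item[(A1)] $\Gamma(r)=\int_0^\infty e^{-\kappa r}\nu(d\kappa)$ for a finite measure $\nu$ with finite moments, and $\sigma:=\Gamma''(0)^{1/2}>0$.
\item[(A2)] $g$ is even, $C^4$, supported in $[-1,1]$ and non-increasing on $[0,\infty)$, with $g(0)=1$. Its Fourier transform satisfies $\hat g(\omega)\ge c(1+\abs\omega)^{-p}$ for some $p$.
\end{itemize}
By Schoenberg's theorem, (A1) covers all smooth non-constant isotropic covariances that are valid in every dimension. An example of (A2) is the Wendland function $g(t)=(1-\abs t)_+^5(8t^2+5\abs t+1)$; see~\cite{Wendland}. The system~\eqref{model} is the conservative case ($\tau=1$) of the model in~\cite[Section~5]{Ipsen}, whose variance parameter is our $\sigma^2/n$. At a fixed time, the counting transition of~\cite{F04} occurs at $\mu=\sigma$.

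Put $\mathbf J(t)=-\nabla^2V(\vec x(t);t)$, and define the evolution matrix by
\begin{equation}
\p_t\mathbf U(t,s)=(\mathbf J(t)-\mu)\mathbf U(t,s),\qquad \mathbf U(s,s)=\mathbf I.
\end{equation}
Write $e^{\lambda_1(t)}\ge\dots\ge e^{\lambda_n(t)}$ for the singular values of $\mathbf U(t,0)$. The lower and upper Lyapunov exponents are
\[
\underline\mu_i=\liminf_{t\to\infty}\lambda_i(t)/t,\qquad \overline\mu_i=\limsup_{t\to\infty}\lambda_i(t)/t .
\]

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item[(a)] Let $0<\mu<\sigma$ and $M>0$. For every sufficiently large $\theta$ there is $\alpha>0$ such that, for all sufficiently large $n$,
\[
\underline\mu_{\lceil\alpha n\rceil}\ge M/\theta\qquad\text{almost surely.}
\]
\item[(b)] Let $\mu>\sigma$ and $\epsilon>0$. For every sufficiently large $\theta$ and all sufficiently large $n$,
\[
\overline\mu_1\le-(\mu-\sigma)^2/\mu+\epsilon\qquad\text{almost surely.}
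\]
\item[(c)] Let $\mu>\sigma$. For every $\theta>0$, every $\alpha\in(0,1)$ and all sufficiently large $n$, we have $\overline\mu_{\lceil\alpha n\rceil}<0$ almost surely.
\end{enumerate}
In each part, the required size of $n$ may depend on $\theta$.
\end{theorem}

Since $M$ is arbitrary, the Lyapunov time in (a) is much shorter than the correlation time. Part (c) shows that no correlation time produces extensive chaos above $\sigma$. Note also that at a deterministic point the largest eigenvalue of $-\nabla^2V$ is close to $2\sigma$. Ignoring the bias caused by the trajectory would therefore misplace the threshold by a factor of two.

From now on we rescale time so that $\sigma=1$.

\section{Lyapunov exponents and semicircular processes}
\label{sec:free}

We cut time into \emph{blocks} $[jT,(j+1)T]$, where $T\ge4\theta$ is a multiple of $\theta$ that does not depend on $n$. A property holds for \emph{almost all blocks} if, almost surely, the blocks where it fails have upper density at most $\epsilon_n$, for some deterministic sequence $\epsilon_n\to0$.

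\subsection{A priori bounds}

On each interval $[i\theta,(i+1)\theta)$, let $K(t)$ be the constant
\[
\max_{k\le3,\ l\le1}\ \sup_{u\in[i\theta,(i+1)\theta]}\ \sup_{\vec x}\
\frac{n^{k/2-1}\theta^l\norm{\p_u^l\nabla^kV(\vec x;u)}}{(1+\norm{\vec x}/\sqrt n)^{1/2}},
\]
where tensors carry their norm as multilinear forms. Tested against unit vectors, the normalised derivative in the numerator is a Gaussian process of variance $O(1/n)$. Its canonical metric is $O(n^{-1/2})$-Lipschitz in $\vec x/\sqrt n$, in $u/\theta$ and in the unit vectors. Dudley's bound on dyadic shells and Gaussian concentration therefore give
\begin{equation}\label{tail}
\P(K(t)>C+z)\le e^{-cnz^2},\qquad z>0 .
\end{equation}
The radius $r=\norm{\vec x}/\sqrt n$ satisfies $r'\le-\mu r+K(1+r)^{1/2}$. Hence the solution is global, and after a deterministic transient
\[
r(t)\le\rho(t):=2+\frac1{2\mu}\int_{-\infty}^te^{-\mu(t-u)/2}K(u)^2\,du .
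\]
By~\eqref{tail}, each exponential moment of the supremum of $K^2+\rho$ over a block stays bounded as $n\to\infty$.

Call a block after the transient \emph{regular} if $K,\rho\le C_*$ on it, where $C_*$ is a large constant independent of $\theta$ and $T$. The field has finite range in time, so time shifts are mixing. The ergodic theorem shows that almost all blocks are regular. It also shows that the long-time average of $\norm{\mathbf J}^2$ is at most $C$ for large $n$. By Cauchy--Schwarz,
\begin{equation}\label{negligible}
\text{times of upper density $\epsilon$ contribute at most $C\sqrt\epsilon$ to the average of $\mu+\norm{\mathbf J}$.}
\end{equation}
In particular $\overline\mu_1\le C$.

The energy $\mu\norm{\vec x}^2/2+V$ has derivative $-\norm{\dot{\vec x}}^2+\p_tV$ along the trajectory. So in a regular block
\begin{equation}\label{energy}
\int_I\norm{\dot{\vec x}(t)}^2dt\le Cn\qquad\text{for every interval $I$ of length at most $\theta$.}
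\end{equation}
Shift the block to $[0,T]$ and set
\begin{equation}\label{W}
W(t,s)=g\Big(\frac{t-s}\theta\Big)w(t,s),\qquad w(t,s)=\Gamma''\Big(\frac{\norm{\vec x(t)-\vec x(s)}^2}{2n}\Big).
\end{equation}
The kernel $w$ is positive. Taking $v=C\norm{\dot{\vec x}}/\sqrt n$, we find a constant $E$, independent of $\theta$ and $T$, such that
\begin{equation}\label{slow}
w(t,t)=1,\qquad w\ge1/E,\qquad \abs{\p_t\log w(t,s)}\le v(t),\qquad \int_Iv^2\le E\quad(\abs I\le\theta).
\end{equation}
We call $W=gw$ a \emph{slow kernel} whenever $w$ is a positive Lipschitz kernel satisfying~\eqref{slow} for some $v$. Section~\ref{sec:stretch} uses nothing else about the trajectory.

\subsection{The semicircular process}

Given a slow kernel, choose unit vectors $b(t)$ in a real Hilbert space with $\langle b(t),b(s)\rangle=W(t,s)$. On the full Fock space, with vacuum $\Omega$, let $X(t)$ be the sum of the creation operator $\xi\mapsto b(t)\otimes\xi$ and its adjoint. The vacuum state is a trace on the algebra that these operators generate, and each $X(t)$ has the semicircle law on $[-2,2]$; see~\cite{NS}. Define contractions $\cU(t,s)$ and their traces by
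\[
\p_t\,\cU(t,s)=(X(t)-2)\,\cU(t,s),\qquad \cU(s,s)=1,\qquad G(t,s)=\langle\Omega,\cU(t,s)\Omega\rangle,
\]
and put $G(t,s)=0$ for $t<s$.

By the Dyson series and the free Wick formula, $e^{2(t-s)}G(t,s)$ is the integral, over all finite sets of times in $[s,t]$ and their non-crossing pairings, of the product of $W$ over the pairs. Hence $G$ is non-negative and increases with $W$, and
\begin{gather}
G(t,s)\ge G(t,u)G(u,s),\qquad G(t,s)\ge e^{-2(t-s)}\qquad(t\ge u\ge s),\label{super}\\
\p_tG(t,s)=-2G(t,s)+\int_s^tW(t,u)G(t,u)G(u,s)\,du,\label{kraichnan}\\
\cU(t,s)\Omega=\sum_{k\ge0}\int_{t>s_1>\dots>s_k>s}G(t,s_1)G(s_1,s_2)\cdots G(s_k,s)\,b(s_1)\otimes\dots\otimes b(s_k).\label{chaos}
\end{gather}
Equation~\eqref{kraichnan} is Kraichnan's equation. Guionnet and Mazza~\cite{GM} used this representation to study its solutions.

Let $Z>0$ be a continuous function on $[0,T]$ such that
\begin{equation}\label{Z}
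Z'(t)=(\mu-2)Z(t)+\int_{t-\theta}^tW(t,s)G(t,s)Z(s)\,ds\qquad\text{for }t\ge2\theta .
\end{equation}
We define the \emph{stretching factor} of the pair $(W,Z)$ as
\begin{equation}
\cS=\frac{Z(3\theta)}{Z(T)}\,\norm{\cU(T,3\theta)\Omega}.
\end{equation}
The next proposition shows that $\cS$ governs the tangent dynamics at arbitrarily late times. It is proved in Appendix~\ref{app}.

\begin{proposition}\label{reduction}
For each $\theta$ there is $c_\theta>0$ with the following property. Given $T$ and $\epsilon>0$, let $\alpha>0$ be small enough. For each $j$, let $\mathcal V_j$ be a subspace of dimension $\lfloor\alpha n\rfloor$ determined by the field up to time $jT$. Then almost all blocks, shifted to $[0,T]$, have a slow kernel~\eqref{W} and a solution $Z$ of~\eqref{Z} for which
\begin{enumerate}
\item[(i)] $\big(\tr\mathbf U(T,0)^{\mathsf T}\mathbf U(T,0)\big)^{1/2}\le\cS/c_\theta+\epsilon$;
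\item[(ii)] the singular values of $\mathbf U(T,0)$ restricted to $\mathcal V_j$ are at least $c_\theta\cS-\epsilon$, with a number of exceptions that is bounded independently of $n$ and $j$.
\end{enumerate}
\end{proposition}

\section{Slow response and stretching}
\label{sec:stretch}

This section is deterministic. Its aim is the following estimate.

\begin{proposition}\label{stretch}
The following bounds hold uniformly over slow kernels and solutions of~\eqref{Z}.
\begin{enumerate}
\item[(i)] If $\mu>1$ and $\theta>0$, then $\cS\le e^{-c_\theta(T-3\theta)}$.
\item[(ii)] If $\mu<1$, $M>0$ and $\theta$ is large enough, then $\cS\ge c_\theta e^{MT/\theta}$ for all $T\ge C\theta$.
\end{enumerate}
\end{proposition}

\subsection{The sum rule}

Define the response and the memory term by
\[
R(t,s)=G(t,s)\frac{Z(s)}{Z(t)},\qquad m(t)=\int_{t-\theta}^tW(t,u)R(t,u)\,du .
\]
Then $Z'/Z=\mu-2+m\ge-2$ for $t\ge2\theta$. For $t\ge s\ge2\theta$, equation~\eqref{kraichnan} becomes
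\begin{equation}\label{R}
\p_tR(t,s)=-(\mu+m(t))R(t,s)+\int_s^tW(t,u)R(t,u)R(u,s)\,du .
\end{equation}
Since $WR\ge0$, the delay operator
\[
\mathcal Lq(t)=q'(t)+\int_{t-\theta}^tW(t,u)R(t,u)\big(q(t)-q(u)\big)\,du
\]
obeys the comparison principle.

For $a\ge2\theta$, let $q(t)=1-\mu\int_a^tR(t,s)\,ds$, with $q=1$ before time $a$. By~\eqref{R}, $(\mathcal L+\mu)q=0$. Hence $q\ge0$, and so
\begin{equation}\label{upper}
\int_{2\theta}^tR(t,s)\,ds\le\frac1\mu,\qquad m(t)\le\frac1\mu\qquad(t\ge3\theta).
\end{equation}
If $a\ge3\theta$ and $\kappa+(e^{\kappa\theta}-1)/\mu\le\mu$, then $e^{-\kappa(t-a)}$ is a supersolution. For $\theta\ge1$ we may take $\kappa=c/\theta$. This gives, for every $A>0$,
\begin{equation}\label{sumrule}
\int_{t-A\theta}^tR(t,s)\,ds\ge\frac{1-e^{-cA}}\mu\qquad(t\ge(A+3)\theta).
\end{equation}
This is a quantitative form of the sum rule that physicists derive from statistical translation invariance.

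\begin{proof}[Proof of Proposition~\ref{stretch}(i)]
Let $q(t)=R(t,3\theta)+\int_{3\theta}^tR(t,s)q(s)\,ds$, with $q=0$ before time $3\theta$. The triangle inequality in~\eqref{chaos} gives $\cS\le q(T)$. By~\eqref{R}, $(\mathcal L+\mu-1)q=0$ after time $3\theta$, and $q(3\theta)=1$. Compare $q$ with $e^{-\kappa(t-3\theta)}$, where $\kappa>0$ satisfies $\kappa+(e^{\kappa\theta}-1)/\mu\le\mu-1$.
\end{proof}

For the rest of the section, $\mu<1$ and $\theta\ge1$. Let $\varpi$ be the measure $(v^2+1/\theta)\,dt$. For a small constant $\delta>0$, define
\[
\Lambda(t)=\min\{\Lambda\ge1:\ \Lambda^3\,\varpi[t-\Lambda,t]\ge\delta^4\}\le\theta .
\]
This measures how long the kernel has been nearly frozen before time $t$.

\begin{lemma}\label{long}
There are $\delta>0$ and an integer $A\ge1$, independent of $\theta$, such that
\[
\int_{t-A\theta}^{t-\delta\Lambda(t)}R(t,s)\,ds\ge c\qquad\text{for all }t\ge(A+3)\theta .
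\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(t)$. We show that
\begin{equation}\label{harnack}
Z(s)\le(1+C\delta)Z(t)\qquad\text{for }t-\delta\Lambda\le s\le t,
\end{equation}
with $C$ independent of $\delta$. This is enough. Indeed, comparison with $W\equiv1$ gives $G(t,t-r)\le e^{-2r}I_1(2r)/r$, where $I_k$ is the modified Bessel function, and the right side has integral $1$ over $r>0$. So $[t-\delta\Lambda,t]$ contributes at most $1+C\delta$ to~\eqref{sumrule}. Since $1/\mu>1$, the lemma follows for small $\delta$ and large $A$.

If $\Lambda=1$, then~\eqref{harnack} follows from $Z'/Z\ge-2$. Otherwise equality holds in the definition of $\Lambda$. With $t_0=t-\Lambda$, this gives $\Lambda^4\le\delta^4\theta$ and $\int_{t_0}^tv\le\delta^2/\Lambda$.

\emph{Truncation.} Choose $a\in(t-\theta,t_0)$ with $g((t-a)/\theta)=\delta/\Lambda$. For $u\in[t_0,t]$ we then have
\begin{equation}\label{frozen}
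\abs*{\log\frac{W(u,s)}{W(t_0,s)}}\le\frac{\delta^2}\Lambda+\frac{C\Lambda^2}{\delta\theta}\le\eta:=\frac{C\delta^2}{\Lambda}\quad(a\le s\le t),
\qquad W(u,s)\le\frac{C\delta}\Lambda\quad(s<a).
\end{equation}
Let $\tilde Z=Z$ up to time $t_0$. On $[t_0,t]$, let $\tilde Z$ solve~\eqref{Z} with the integral restricted to $s\ge a$. The function $q=1-\tilde Z/Z$ satisfies $\mathcal Lq(u)=\int_{s<a}W(u,s)R(u,s)\,ds$. By~\eqref{upper} and~\eqref{frozen}, this lies in $[0,C\delta/\Lambda]$. Hence $0\le q\le C\delta$ on $[t_0,t]$.

\emph{Freezing.} Let $P$ be the projection on $\Omega$, and set
\[
\psi(u)=\tilde Z(u)\Omega+\sum_{k\ge1}\int_{u>s_1>\dots>s_k>a}G(u,s_1)\cdots G(s_{k-1},s_k)\tilde Z(s_k)\,b(s_1)\otimes\dots\otimes b(s_k).
\]
Differentiating with~\eqref{kraichnan} gives $\psi'=(X(u)+\mu P-2)\psi$ on $[t_0,t]$. Expand $e^{2r}\langle\Omega,\psi(t_0+r)\rangle$ in the Dyson series from time $t_0$. All terms are non-negative, and each integration time occurs in at most one factor $W$. By~\eqref{frozen}, replacing these times by $t_0$ changes a term of order $N$ by a factor in $[e^{-\eta N},e^{\eta N}]$. Therefore
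\begin{equation}\label{sandwich}
F(re^{-\eta})\le e^{2r}\tilde Z(t_0+r)\le F(re^\eta),\qquad F(r):=\langle e^{r(X(t_0)+\mu P)}\Omega,\psi(t_0)\rangle .
\end{equation}

On the vectors $b(t_0)^{\otimes k}$, the operator $X(t_0)+\mu P$ is a Jacobi matrix. For small $\zeta>0$, its resolvent at $\zeta+1/\zeta$ has $(0,k)$ entry $\zeta^{k+1}/(1-\mu\zeta)$. Inverting the Laplace transform, we get
\[
F(r)=\sum_{j,k\ge0}\mu^j(j+k+1)\frac{I_{j+k+1}(2r)}r\,\langle b(t_0)^{\otimes k},\psi(t_0)\rangle ,
\]
and all the inner products are non-negative. For $k\ge1$, Poisson's integral shows that $\sqrt z\,e^{-z}I_k(z)$ is a positive multiple of $\int_0^{2z}(y(2-y/z))^{k-1/2}e^{-y}dy$, which increases with $z$. Thus $r^{3/2}e^{-2r}F(r)$ is non-decreasing. Together with~\eqref{sandwich}, this yields
\[
\tilde Z(t_0+r)\le(1-\delta)^{-3/2}e^{C\eta\Lambda}\tilde Z(t)\qquad\text{for }(1-\delta)\Lambda\le r\le e^{-2\eta}\Lambda .
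\]
For $e^{-2\eta}\Lambda\le r\le\Lambda$, the bound $Z'/Z\ge-2$ gives $Z(t_0+r)\le e^{4\eta\Lambda}Z(t)$. As $\eta\Lambda=C\delta^2$, we have proved~\eqref{harnack}.
\end{proof}

Fix $\delta$ and $A$ as in the lemma.

\subsection{The gain from a long delay}

For an interval $B\subset[0,T]$, let $B^+$ and $B^-$ be the adjacent closed intervals of length $3\abs B$ after and before it, intersected with $[0,T]$.

\begin{lemma}\label{gain}
Let $\abs B\le A\theta$, and let $\phi_\pm$ be finite non-negative measures on $B^\pm$. Then the operator $Y=\iint\cU(t,s)\,\phi_+(dt)\,\phi_-(ds)$ satisfies
\[
\norm{Y\Omega}\ge c\,\abs B^{1/8}\langle\Omega,Y\Omega\rangle .
\]
\end{lemma}

\begin{proof}
We may assume that $\phi_\pm$ are probability measures. We may also assume that $L=\abs B$ is large, since $\norm{Y\Omega}\ge\langle\Omega,Y\Omega\rangle$.

For $t\in B^+$ and $s\in B^-$, cut $[s,t]$ into intervals $I$ with lengths in $[L^{1/4},2L^{1/4}]$. On $I\times I$ we have $W\ge(1-\epsilon_I)_+$, where $\epsilon_I=\int_Iv+C\abs I/\theta$. By~\eqref{slow}, $\sum_I\epsilon_I\le C\sqrt L$. As in~\cite{GM}, compare with a constant kernel. The semicircle law gives mass at least $c\abs I^{-3/2}$ to $[2-1/\abs I,2]$, so the value of $G$ across $I$ is at least $c\abs I^{-3/2}e^{-2\abs I\epsilon_I}$. By~\eqref{super},
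\begin{equation}\label{trace}
\langle\Omega,Y\Omega\rangle\ge\exp(-CL^{3/4}\log L).
\end{equation}

Let $\mathfrak s_u(\cdot)$, $0<u<1$, denote the decreasing singular value function with respect to the vacuum trace. Horn's inequality in this setting~\cite[Theorem~4.2]{FaK} states that $\int_0^\beta\log\mathfrak s_u(\cdot)\,du$ is subadditive over products. The evolution across $B$ is a norm limit of products of factors $e^{h(X(t)-2)}$. For each factor, the semicircle law bounds this integral by $-ch\beta^{5/3}$. So the evolution across $B$ has $\mathfrak s_\beta\le\exp(-cL\beta^{2/3})$. The same bound holds for $Y$, which is this evolution multiplied on both sides by contractions.

Take $\beta=L^{-1/4}$. Then
\[
\langle\Omega,Y\Omega\rangle\le\int_0^1\mathfrak s_u(Y)\,du\le\sqrt\beta\,\norm{Y\Omega}+\exp(-cL^{5/6}).
\]
By~\eqref{trace}, the last term is at most half of the left side.
\end{proof}

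\subsection{Multiplying the gains}

A step from $t$ back to $s$ is \emph{admissible} if $\delta\Lambda(t)\le t-s\le A\theta$. Starting at $T$ and going backwards, mark off as many \emph{windows} of length $2A\theta$ as fit above $(A+3)\theta$. Their number $k$ is at least $T/(2A\theta)-C$. A \emph{path} is a sequence $T=s_0>s_1>\dots>s_N$ of admissible steps, stopped when it leaves the last window. Steps have length at least $\delta$, so $N$ is bounded. Iterating Lemma~\ref{long} gives
\begin{equation}\label{mass}
1\le\sum_NC^N\int_{\text{paths}}\prod_{i=1}^NR(s_{i-1},s_i)\,ds_1\cdots ds_N .
\end{equation}

A \emph{tag} for a step of length $d$ is a dyadic interval $B$ contained in the step, with $d/4<\abs B\le d/2$. Every step has a tag, and the endpoints of the step lie in $B^\pm$. A \emph{tagging} lists some of the step indices, with one tag for each. Its \emph{weight} is $\prod\abs B^{-1/16}$, the product being over its tags.

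Divide $[0,T]$ into \emph{cells} of length $\theta/l_0$, where $l_0$ is a fixed integer with $g(1/l_0)\ge1/2$. Thus $W\ge1/(2E)$ for two times in one cell. The \emph{pattern} $\pi$ of a tagged path records $N$, the cell of each $s_i$, and the tagging. A decreasing sequence with $s_0=T$ \emph{fits} $\pi$ if each $s_i$ lies in the recorded cell, and the endpoints of each tagged step lie in the corresponding $B^\pm$. Let $\mathcal M(\pi)$ be the integral of $\prod R(s_{i-1},s_i)$ over the sequences that fit $\pi$.

\begin{lemma}\label{pattern}
Every pattern with $N$ steps satisfies $\mathcal M(\pi)\le c_\theta^{-1}C^N\,\mathrm{weight}(\pi)\,\cS$.
\end{lemma}

\begin{proof}
Number the tagged steps in order. Call either the odd or the even ones \emph{open}, choosing the class with the larger product of the lengths $\abs B$.

By~\eqref{chaos}, $\norm{\cU(T,3\theta)\Omega}^2$ is an integral over pairs of decreasing sequences of equal length, with a non-negative integrand. We keep only the following pairs. Start from two sequences that fit $\pi$, and insert extra points in their open steps, using equally many in corresponding steps.

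No pair is counted twice. Between any two open steps there is a tagged step that receives no extra points. The number of points above its tag determines the total number inserted before it. These numbers and the total length determine how many points were inserted in each open step.

Now sum over the inserted points using~\eqref{chaos}, and use $W\ge1/(2E)$ at the $N$ original pairs of points. We obtain
\[
\norm{\cU(T,3\theta)\Omega}\ge c^N\norm[\bigg]{\int_{\text{fit }\pi}G(s_N,3\theta)\prod_{i\text{ not open}}G(s_{i-1},s_i)\bigotimes_{i\text{ open}}\cU(s_{i-1},s_i)\Omega}.
\]
Test the vector on the right against a product $\bigotimes\xi_i$ of unit vectors. If every $\xi_i=\Omega$, the result is at least $c_\theta\mathcal M(\pi)Z(T)/Z(3\theta)$. Here we used $R(s_N,3\theta)\ge c_\theta$, which follows from~\eqref{R}, \eqref{upper} and $0\le s_N-3\theta\le C\theta$.

We improve the $\xi_i$ one at a time, keeping every kernel $\langle\xi_i,\cU(t,s)\Omega\rangle$ non-negative. Fix an open step $i$ for which $\xi_i$ is still $\Omega$. The integrand is a chain, and each constraint in the definition of fitting involves one time only. Integrating out the times on either side of step $i$ therefore leaves $\langle\xi_i,Y\Omega\rangle$, with $Y$ as in Lemma~\ref{gain}. Replace $\xi_i$ by $Y\Omega/\norm{Y\Omega}$. This multiplies the result by at least $c\abs B^{1/8}$, and the new kernel is non-negative by~\eqref{chaos}. After all open steps have been treated, the total gain is at least $c^N/\mathrm{weight}(\pi)$.
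\end{proof}

It remains to choose tags so that few patterns are needed. The energy bound enters here for a second time. If $\Lambda(t)\le L\le\theta$, then $\varpi[t-L,t]\ge\delta^4L^{-3}$. Hence a window contains at most $CL^3$ such points $t$ at mutual distances $L$ or more. Consequently, for each window and each $D\ge1$,
\begin{equation}\label{sparse}
\text{admissible steps of length at most $D$ start in a fixed union of $CD^4$ unit intervals.}
\end{equation}
For $D>\delta\theta$ this is trivial.

\begin{lemma}\label{count}
Fix $C_0\ge1$ and a window. For each path, consider the sequence of its steps that start in this window, and let $N$ be their number. These sequences can be tagged so that
\[
\sum C_0^N\,\mathrm{weight}\longrightarrow0\qquad\text{as }\theta\to\infty,
\]
uniformly in $T$, the window and the slow kernel. The sum is over the distinct pairs $(N,\text{tagging})$ that are used.
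\end{lemma}

\begin{proof}
The steps have total length between $A\theta$ and $3A\theta$. If $N\le(\log\theta)^{3/4}$, tag only the longest one. There are at most $CN^2$ such taggings, each of weight at most $C(N/\theta)^{1/16}$, so their total contribution tends to zero.

Now suppose $N>(\log\theta)^{3/4}$. For $y\ge1$, call a step a \emph{$y$-step} if its length lies in $[2^y,2^{2y})$. A \emph{$y$-run} is a sequence of consecutive steps that begins with a $y$-step and contains $k_0$ of them. The constant $k_0$ is chosen below.

\emph{Claim.} The $y$-runs with $l$ steps can be tagged so that the distinct taggings have total weight at most $C^l2^{-y}$.

Suppose first that the longest step of the run has length at least $2^{144y}$, and tag only that step. By~\eqref{sparse}, the run starts in one of $C2^{8y}$ unit intervals, and the tag $B$ lies within distance $4l\abs B$ of the start. Summing over the index, the position and the dyadic length of $B$ gives total weight at most $Cl^22^{8y}2^{-9y}$.

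Suppose next that all steps are shorter than $2^{144y}$. Give each step of length $d\ge2^y$ the level $\lfloor32\log_2(d)/y\rfloor$. The number of possible levels is bounded by an absolute constant $j$. Put $r=32\cdot577$ and $k_0=r^j$.

Any sequence of at least $r^j$ terms with at most $j$ values has a block of consecutive terms whose maximum occurs at least $r$ times. Indeed, if the overall maximum occurs fewer than $r$ times, deleting its occurrences leaves a block of length at least $r^{j-1}$ with fewer values, and we use induction. So our run has a sub-run whose highest level $h$ occurs at least $r$ times. Tag $r$ of these steps.

Let $D=2^{hy/32}\ge2^y$. By~\eqref{sparse}, the sub-run starts in one of $C2^{576y}$ unit intervals. Each tag is longer than $D/4$ and lies within distance $lD2^{y/32}$ of this start. Given $h$ and the unit interval, there are therefore at most $Cl2^{y/32}$ choices for each tag. There are at most $2^l$ choices of indices, so the total weight is at most
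\[
C\,2^l\,2^{576y}\big(Cl\,2^{y/32}\,2^{-y/16}\big)^r\le C^l2^{-y}.
\]
This proves the claim.

The starting points of the steps are at least $\delta$ apart. By~\eqref{sparse}, at most $C2^{4y}$ steps are shorter than $2^y$. Hence at least $N/2$ of the steps are $y$-steps for some power of two $y\ge c\log N$. The sum of $y^{-1/2}$ over powers of two is finite, so for one such $y$ there are at least $cN/\sqrt y$ $y$-steps. Since $y\le\log_2(A\theta)$, this number exceeds $k_0$ when $\theta$ is large. We can therefore select at least $cN/\sqrt y$ disjoint $y$-runs and tag them as in the claim.

There are at most $4^N$ ways to place the runs among the indices. So for given $N$ and $y$ the total weight is at most $C^N2^{-cN\sqrt y}$. Summing over $y$ and $N$ bounds the remaining contribution by
\[
\sum_{N>(\log\theta)^{3/4}}(CC_0)^N2^{-cN\sqrt{\log N}},
\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stretch}(ii)]
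Tag each path window by window, as in Lemma~\ref{count}. By~\eqref{mass} and Lemma~\ref{pattern},
\[
1\le c_\theta^{-1}\cS\sum_\pi C^{N(\pi)}\,\mathrm{weight}(\pi),
\]
where the sum runs over the patterns that occur. For a step starting in a given window, the cell of its endpoint has boundedly many possibilities. So the sum is at most a product of $k$ sums of the kind in Lemma~\ref{count}, with $C_0$ independent of $\theta$. For large $\theta$, each factor is at most $e^{-2AM}$. Thus $\cS\ge c_\theta e^{2AMk}$, and the claim follows from $k\ge T/(2A\theta)-C$.
\end{proof}

\section{May--Wigner transition in the slow limit}
\label{sec:transition}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Apply Proposition~\ref{stretch}(ii) with $4M$ in place of $M$. For fixed large $\theta$, take $\epsilon=1$ in Proposition~\ref{reduction}, and choose $T$ so large that $c_\theta\cS-1\ge e^{3MT/\theta}$ for all $(W,Z)$. Let $\mathcal V_0$ be any subspace of dimension $k=\lfloor\alpha n\rfloor$, and put $\mathcal V_j=\mathbf U(jT,0)\mathcal V_0$.

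On almost all blocks, the logarithm of the $k$-volume along $\mathcal V_j$ increases by at least $3MkT/\theta-O(1)$. At any time, it decreases at rate at most $k(\mu+\norm{\mathbf J})$. By~\eqref{negligible}, for large $n$,
\[
\liminf_{t\to\infty}\frac{\lambda_1(t)+\dots+\lambda_k(t)}t\ge\frac{2Mk}\theta\qquad\text{almost surely.}
\]
For $i<k$, the sum is at most $i\lambda_1(t)+(k-i)\lambda_i(t)$. Since $\overline\mu_1\le C$, we get $\underline\mu_i\ge M/\theta$ for all $i<k$ with $Ci\le Mk/\theta$. This is (a), with a smaller $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
By Propositions~\ref{reduction}(i) and~\ref{stretch}(i), we can choose $T$ so that on almost all blocks the squared singular values of the evolution matrix sum to at most $e^{-2}\alpha n$. Let $k=\lceil\alpha n\rceil$. By the arithmetic--geometric mean inequality, the product of the $k$ largest singular values is then at most $e^{-k}$. This product is submultiplicative. So~\eqref{negligible} gives $\overline\mu_k\le-1/T+o(1)$.
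\end{proof}

For part (b), we show that every approximate equilibrium is a strict minimum. The argument adapts the treatment of approximate critical points by Huang and Sellke~\cite{HS}. The value $(\mu-1)^2/\mu$ is known to be the spectral edge at the global minimum~\cite{FLD,XZ}.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Fix a time, and write $\vec F(\vec y)=\mu\vec y+\nabla V(\vec y)$ and $\mathbf H=\nabla\vec F$. At a given point, $\vec F$ and $\mathbf H$ are independent. Moreover, $\mathbf H$ has the law of $(\mu+\xi)\mathbf I-\mathbf X$, where $\xi\sim N(0,1/n)$ and $\mathbf X$ is an independent GOE matrix with limiting spectrum $[-2,2]$.

Put $\gamma=\mu+1/\mu-2$. For small $\eta>0$, let $\Psi(\mathbf H)=\det(\mathbf H^2+\eta^2)^{1/2}$, and let $\mathrm{vol}$ be the volume of a ball of radius $\eta^3\sqrt n$.

Suppose that $K\le C_*$, and that some point with $\norm{\vec x}\le C_*\sqrt n$ satisfies
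\begin{equation}\label{badpoint}
\norm{\vec F(\vec x)}\le\eta^4\sqrt n,\qquad\lambda_{\min}(\mathbf H(\vec x))\le\gamma-\epsilon .
\end{equation}
The points $\vec y=\vec x+\vec z$ with $\norm{\mathbf H(\vec x)\vec z}^2+\eta^2\norm{\vec z}^2\le\eta^6n$ form an ellipsoid of volume $\mathrm{vol}/\Psi(\mathbf H(\vec x))$. On it, $\norm{\mathbf H(\vec y)-\mathbf H(\vec x)}\le C\eta^2$. Hence $\Psi(\mathbf H(\vec y))\ge e^{-C\eta n}\Psi(\mathbf H(\vec x))$ and $\norm{\vec F(\vec y)}\le(1+C\eta)\eta^3\sqrt n$. For small $\eta$, it follows that
\begin{equation}\label{KR}
\int\Psi(\mathbf H(\vec y))\,\mathbf 1\big\{\norm{\vec F(\vec y)}\le(1+C\eta)\eta^3\sqrt n,\ \lambda_{\min}(\mathbf H(\vec y))\le\gamma-\epsilon/2\big\}\,d\vec y\ge e^{-C\eta n}\,\mathrm{vol}.
\end{equation}
By independence, homogeneity and Markov's inequality, the event~\eqref{KR} has probability at most
\begin{equation}\label{first}
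e^{C\eta n}\mu^{-n}\,\E\big[\Psi(\mathbf H);\ \lambda_{\min}(\mathbf H)\le\gamma-\epsilon/2\big].
\end{equation}

Given $\xi$, the function $\log\Psi$ is $O(1/\eta)$-Lipschitz in the standard Gaussian entries. Its mean is $n(\Phi_\eta(\mu+\xi)+o(1))$, where $\Phi_\eta(z)$ is the semicircle average of $\frac12\log((z-\cdot)^2+\eta^2)$. So for any event $\mathcal E$, concentration and Cauchy--Schwarz give
\[
\E[\Psi;\mathcal E\mid\xi]\le e^{n\Phi_\eta(\mu+\xi)+o(n)}\,\P(\mathcal E\mid\xi)^{1/2}.
\]
This is uniform for bounded $\xi$, and large $\abs\xi$ are negligible by the Gaussian tail.

As $\eta\to0$, we have $\Phi_\eta\to\Phi_0$ uniformly. The derivative $\Phi_0'(z)$ equals $z/2$ on $[-2,2]$ and is decreasing outside. Also $\Phi_0'(\mu+1/\mu)=1/\mu$ and $\Phi_0(\mu+1/\mu)=\log\mu+1/(2\mu^2)$. Therefore
\[
\Phi_0(\mu+\xi)-\xi^2/2-\log\mu\le-(\xi-1/\mu)^2/4 .
\]
The event in~\eqref{first} requires either $\xi\le1/\mu-\epsilon/4$ or $\lambda_{\max}(\mathbf X)\ge2+\epsilon/4$. Each costs a factor exponentially small in $n$, at a rate depending only on $\epsilon$. So we can fix $\eta$, independently of $\theta$, such that~\eqref{first} tends to zero.

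Now follow the trajectory. By the ergodic theorem, the times that satisfy~\eqref{KR} or lie in an irregular block have upper density $o(1)$. By~\eqref{energy}, the remaining times with $\norm{\dot{\vec x}}>\eta^4\sqrt n$ have upper density at most $C/(\eta^8\theta)$. At all other times, $\lambda_{\min}(\mathbf H(\vec x(t)))>\gamma-\epsilon$. Since $\lambda_1(t)\le-\int_0^t\lambda_{\min}(\mathbf H)$, the bound~\eqref{negligible} gives $\overline\mu_1\le-\gamma+2\epsilon$ for $\theta$ and then $n$ large. As $\epsilon$ is arbitrary, this proves (b).
\end{proof}

\section{Conclusions and open problems}
\label{sec:conclusion}

For Gaussian landscapes satisfying (A1) and (A2), the threshold for exponentially many equilibria on average is also the threshold between stability and extensive chaos under slow variation. The limits are taken in the order $t\to\infty$, $n\to\infty$, $\theta\to\infty$. In the normalisation of~\cite{Ipsen}, the transition occurs on the scale $n^{1/2}$ of the autonomous model, whereas the white-in-time transition occurs on the scale $n$. The chaos estimate uses the motion only through~\eqref{slow}, so it covers both steady drift and motion by intermittent avalanches.

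Several questions remain. We have not determined the size of the positive exponents, the fraction $\alpha$, or the phase boundary at fixed $\theta$. Correlations of infinite range, such as exponential ones, are not covered. It would also be interesting to add a non-conservative part to the field. The energy bound~\eqref{energy} is then lost, and one would have to control collective oscillations in some other way.

\appendix

\section{Reduction to the semicircular process}
\label{app}

\begin{proof}[Proof of Proposition~\ref{reduction}]
Shift a block after the transient to $[0,T]$, and let $\cF$ be generated by the field up to time $0$. Constants implied by $O(\cdot)$ may depend on $\theta$ and $T$.

Write $V=V_0+V_1$, where $V_0=\E[V\mid\cF]$. Then $V_0$ vanishes for $t\ge\theta$, and $V_1$ is independent of $\cF$. The field $V_1$ has the spatial covariance of $V$, with a temporal covariance $g_1(t,s)$. In the reproducing kernel Hilbert space of $g((t-s)/\theta)$, the kernel $g_1$ reproduces the subspace of functions that vanish on $(-\infty,0]$. It agrees with $g((t-s)/\theta)$ when $\max(t,s)\ge\theta$. Put $W_1=g_1w$.

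We separate the scalar part of the Jacobian by setting
\[
Z_n(t)=\exp\int_0^t(\mu-2-\tr\mathbf J(u))\,du,\qquad\hat{\mathbf U}(t,s)=\frac{Z_n(t)}{Z_n(s)}\mathbf U(t,s).
\]
The generator of $\hat{\mathbf U}$ is $\mathbf J-\tr\mathbf J-2$.

\medskip\noindent\emph{Step 1: the scalar part.}
We claim that for $t\ge\theta$,
\begin{equation}\label{onsager}
\E\bigg[\Big(\tr\mathbf J(t)+\int_{t-\theta}^tW(t,u)\tr\mathbf U(t,u)\,du\Big)^2\,\bigg|\,\cF\bigg]\le\frac{\E[\Theta\mid\cF]}n,
\end{equation}
where $\Theta=\exp\big(C'\sup_{[0,T]}(K^2+\rho)\big)$ and $C'$ depends on $\theta$ and $T$.

We use Gaussian integration by parts in $V_1$. In its Cameron--Martin space, the functional $-\tr\nabla^2V_1(\vec y;t)$ is represented by
\[
k_{\vec y}(\vec z;u)=-g\Big(\frac{t-u}\theta\Big)\Big(\Gamma'(d)+\frac{2d}n\Gamma''(d)\Big),\qquad d=\frac{\norm{\vec y-\vec z}^2}{2n}.
\]
Differentiating the covariance shows that $\norm{k_{\vec y}}=O(n^{-1/2})$, and that the derivative of $\vec y\mapsto k_{\vec y}$ has operator norm $O(1/n)$. The derivative of the trajectory in a Cameron--Martin direction $f$ is
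\begin{equation}\label{malliavin}
D_f\vec x(t)=-\int_0^t\mathbf U(t,u)\nabla f(\vec x(u);u)\,du,
\end{equation}
and $\norm{\nabla f}\le C\norm f$ pointwise.

The Skorokhod integral of $k_{\vec x(t)}$ equals
\[
\tr\mathbf J(t)-\sum_aD_{f_a}x_a(t),\qquad f_a=\p_{y_a}k_{\vec y}\big|_{\vec y=\vec x(t)}.
\]
The second moment of a Skorokhod integral is at most the mean squared norm of its integrand plus the mean squared Hilbert--Schmidt norm of the integrand's derivative~\cite[Section~1.3]{Nualart}. Here the derivative has rank at most $n$ and operator norm $O(\sup\norm{\mathbf U}/n)$. So the conditional second moment is $O(\E[\sup\norm{\mathbf U}^2\mid\cF]/n)$, which is finite for large $n$ by~\eqref{tail}.

Finally, the matrix with columns $\nabla f_a(\vec x(u);u)$ equals $W(t,u)\mathbf I/n$ plus a matrix of trace norm $O(1/n)$. Inserting this in~\eqref{malliavin} proves~\eqref{onsager}.

\medskip\noindent\emph{Step 2: the traceless part.}
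Let $\hat{\vec x}_i$ be the Euler scheme for~\eqref{model} on the block, started from $\vec x(0)$, with times $t_i=ih$. The mesh $h$ is small, divides $\theta$, and does not depend on $n$. On a regular block, $\norm{\hat{\vec x}_i-\vec x(t_i)}=O(h\sqrt n)$. Let $\cF'$ be generated by $\cF$ and all the vectors $\nabla V_1(\hat{\vec x}_i;t_i)$. Let $\mathcal H$ be the orthogonal complement of the points $\hat{\vec x}_i$. It has bounded codimension.

Each point is determined by the earlier observations. So the conditional law of $V_1$ given $\cF'$ is the same as if the points had been fixed in advance; this is the conditioning method of~\cite{Bolthausen}. For fixed points, the covariance of the compression of $\nabla^2V_1(\hat{\vec x}_i;t_i)$ to $\mathcal H$ with any observed coordinate is a multiple of the identity. The traceless parts of these compressions are therefore independent of the observations.

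Consequently, on a regular block and up to scalars that tend to zero in probability, the compression of $-\nabla^2V+\tr\nabla^2V$ at $(\hat{\vec x}_i;t_i)$ equals $\mathbf A_i+\mathbf X_i$. Here $\mathbf A_i$ comes from $V_0$. It is $\cF'$-measurable and vanishes for $t_i\ge\theta$. Given $\cF'$, the $\mathbf X_i$ are jointly Gaussian GOE matrices on $\mathcal H$ with
\[
\E[(X_i)_{ab}(X_j)_{cd}\mid\cF']=\frac1n\,g_1(t_i,t_j)\,\Gamma''\Big(\frac{\norm{\hat{\vec x}_i-\hat{\vec x}_j}^2}{2n}\Big)(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).
\]
Their traces are supplied by auxiliary independent variables. The convex event $\max_i\norm{\mathbf X_i}\le3$ fails with exponentially small probability. On this event, regularity implies $\max_i\norm{\mathbf A_i}\le C$. We may therefore restrict to the $\cF'$-event where the latter bound holds.

Let $\mathbf Y(t,s)$ be the evolution on $\mathcal H$ with the piecewise constant generator $\mathbf A_i+\mathbf X_i-2$. Compare both $\hat{\mathbf U}$ and $\mathbf Y$ with their Euler products. Compression changes each factor by a matrix of bounded rank. Hence, on the events above,
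\begin{equation}\label{compare}
\hat{\mathbf U}(t,s)=\mathbf Y(t,s)+(\text{bounded rank and norm})+(\text{norm }O(h)+o(1)).
\end{equation}

Expand $\mathbf Y$ in its Dyson series and apply Wick's formula. Pairings that cross or are twisted lose a factor $1/n$. The factorials from time-ordering make the series summable. The quantities below are $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians on the convex event, so they concentrate exponentially in $n$. The sums over non-crossing pairings are uniformly continuous in the covariance kernel, so we may replace the discretised kernel by $W_1$.

We write $\approx$ for equality up to an error that can be made arbitrarily small by taking $h$ small and then $n$ large. It is to hold on regular blocks, outside an event whose conditional probability tends to zero uniformly. From~\eqref{compare} we obtain
\begin{equation}\label{freeness}
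\tr\hat{\mathbf U}(t,s)\approx G(t,s),\qquad\tr\hat{\mathbf U}(t,s)^{\mathsf T}\hat{\mathbf U}(t,s)\approx\norm{\cU(t,s)\Omega}^2\qquad(\theta\le s\le t\le T).
\end{equation}
For a unit vector $\vec e\in\mathcal H$, we similarly get $\mathbf Y(t,0)\vec e\cdot\mathbf Y(t',0)\vec e\approx Q(t,t')$, where $Q$ is the sum over non-crossing pairings. Because the concentration is exponential, a net argument makes this simultaneous for all unit vectors in $\mathcal V_j\cap\mathcal H$, provided that $\alpha$ is small enough.

\medskip\noindent\emph{Step 3: a lower bound for $Q$.}
Let $\mathbf G(t,s)$ be the matrix given by the non-crossing pairings in the expansion of $\mathbf Y(t,s)$, with kernel $W_1$. For $s\ge\theta$ it equals $G(t,s)\mathbf I$. Split each pairing in $Q$ at the pairs that join the two factors. This gives $Q=Q_0+\cK_{W_1}Q$, where
\begin{align*}
Q_0(t,t')&=\mathbf G(t,0)\vec e\cdot\mathbf G(t',0)\vec e,\\
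(\cK_{W_1}Q)(t,t')&=\int_0^t\!\!\int_0^{t'}\tr\big(\mathbf G(t,s)^{\mathsf T}\mathbf G(t',s')\big)W_1(s,s')Q(s,s')\,ds'\,ds .
\end{align*}
By the Schur product theorem, $\cK_{W'}$ preserves positive kernels whenever $W'$ is positive.

The generator of $\mathbf Y$ has norm at most $C$. So $Q\ge c_\theta$ on $I\times I$, for a short interval $I\subset[2\theta,3\theta]$ that does not depend on $T$. Choose a smooth non-zero function $\beta\ge0$ supported in $I$. The Fourier bound in (A2) places $\beta$ in the reproducing kernel Hilbert space of $g_1$. After shortening $I$ and scaling $\beta$ down if necessary, the kernel $g_1-\beta\otimes\beta$ is positive, and it is non-negative on $[\theta,T]^2$. Put $W_\beta=(\beta\otimes\beta)w$. The Volterra equation for $Q$ gives
\[
Q=\sum_{l\ge0}\cK_{W_1-W_\beta}^{\,l}Q_0+\sum_{l\ge0}\cK_{W_1-W_\beta}^{\,l}\cK_{W_\beta}Q .
\]
The first sum is a positive kernel, so it is non-negative at $(T,T)$. In the second sum all times exceed $\theta$, so all integrands are non-negative. Keep only the part in which all times other than the earliest pair exceed $3\theta$. There $W_1-W_\beta=W$. Using~\eqref{super} at time $3\theta$ and then~\eqref{chaos}, we find
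\begin{equation}\label{seed}
Q(T,T)\ge c_\theta\norm{\cU(T,3\theta)\Omega}^2,
\end{equation}
with $c_\theta$ independent of $T$.

\medskip\noindent\emph{Step 4: conclusion.}
By~\eqref{onsager} and~\eqref{freeness}, $Z_n$ satisfies~\eqref{Z} with an error whose $L^1$ norm is as small as we wish, outside the exceptional events. Let $Z$ be the exact solution that agrees with $Z_n$ on $[0,2\theta]$. Gr\"onwall's inequality makes $Z$ uniformly close to $Z_n$.

On a regular block, $\norm{\mathbf U(3\theta,0)}$ and $Z_n(3\theta)^{\pm1}$ are at most $e^{C\theta}$. So~\eqref{freeness} gives (i). Likewise, \eqref{compare} and~\eqref{seed} give (ii), since a perturbation of bounded rank shifts the indices of singular values by a bounded amount.

We have shown that, given the past $\cF_j$, block $j$ fails with probability at most
\[
\P(\text{block $j$ is irregular}\mid\cF_j)+O(1/n)\,\E[\Theta_j\mid\cF_j]+o(1),
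\]
where the constants may now also depend on $\epsilon$. After the transient, this bound is a stationary ergodic sequence with mean $o(1)$. Failure of block $j$ is an $\cF_{j+1}$-measurable event. The strong law for bounded martingale differences and the ergodic theorem show that the failures almost surely have upper density $o(1)$.
\end{proof}

\end{document}
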